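# The Query Complexity of Sampling from a Stationary Point: Between Log-Sobolev and Poincaré

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of sampling from $\pi\propto e^{-V}$ on $\mathbb R^d$ when $V$ is $\beta$-smooth and the algorithm is given only a point $x_0$ with $\|\nabla V(x_0)\|^2/\beta\le G$. Guo et al. recently proved that, from a stationary point, subpolynomially many queries in $d$ suffice under a log-Sobolev inequality, while no finite number suffices under a Poincaré inequality. We settle the cases in between. Under a Latała–Oleszkiewicz inequality of order $\theta\in(0,1)$ with condition number $\kappa$, the query complexity is
$$\kappa^{1/\theta}(d+G)^{1/\theta-1},$$
up to a factor subpolynomial in $d$, $\kappa$ and the inverse accuracy. Thus the subpolynomial dependence on $d$ and the linear dependence on $\kappa$ both fail for every $\theta<1$. The lower bound has no logarithmic loss and holds for all $d\ge11$ and all $\kappa$ above a universal constant. It allows randomization, function values and $e^{\Omega(d)}$ parallel queries per round, and $x_0$ may be a strict local minimum. The upper bound is attained by gradient descent followed by the sampler of Guo et al.

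## 1 Introduction

Functional inequalities make it possible to sample from $\pi\propto e^{-V}$ without convexity of $V$. The resulting guarantees usually depend on the divergence of the initial law from $\pi$. That divergence can be bounded at a global minimizer, but a global minimizer of a nonconvex potential is rarely available. A local method delivers only a point with a small gradient.

Guo, Yuan, He, Liang, Tao and Chen [1], building on [2], found that the value of such a point depends drastically on the inequality. Let $\kappa$ be the condition number and $\varepsilon$ the accuracy. Under a log-Sobolev inequality (LSI), a stationary point gives a sampler using $C_\nu\kappa(d+\kappa+\varepsilon^{-1})^\nu$ gradient queries, for every $\nu>0$. Under a Poincaré inequality (PI), it gives no uniform bound at all. They leave open the Latała–Oleszkiewicz inequalities (LOI) [3], which interpolate between PI at $\theta=0$ and LSI at $\theta=1$. Existing analyses under LOI [4, 5] take the initial divergence as an input and are usually evaluated when it is of order $d$. This leaves the following question: *how far can LSI be weakened before sampling from a stationary point becomes expensive, and what does it then cost?*

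**Contributions.** We determine the exponents of $d$, $\kappa$ and $G$ for every $\theta\in(0,1)$.

- Every algorithm needs $(c\kappa)^{1/\theta}(d+G)^{1/\theta-1}$ queries, where $c$ is universal (Theorem 2). The closest earlier lower bounds we know are $\Omega(\kappa)$ for $d\gtrsim\log^2\kappa$ [6] and $\exp((\log d)^{1/2+o(1)})$ at fixed $\kappa$ [7].
- Gradient descent followed by the algorithm of [1] matches this bound up to a subpolynomial factor (Theorem 3).
- Under PI, the linear dependence of [1, Thm. 4] on the initial Rényi divergence is necessary in every fixed dimension $d\ge11$ (Theorem 4).

**Technical overview.** Take $\beta=1$ and $G=0$. Testing LOI against a Gaussian shows that $-\log\pi$ is at most of order $(\kappa d)^{1/\theta}$ at a stationary point. At that height, LOI allows the potential to have slope only $\sqrt d$, so a gradient step gains about $d$. The quotient of these two numbers is the claimed complexity.

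For the lower bound, we force every algorithm to descend along a hidden valley of this slope. The valley can require far more than $d$ steps, so it cannot use a new orthogonal direction at each step. It also cannot simply become deeper, because a deep valley in a smooth potential is wide and easy to follow. We let it repeatedly leave its depth behind in a wide wall, continue as a narrow valley inside that wall, and recover the depth later. The resulting function has a single critical point. Finally, we insert a local minimum at the top. It occupies a ball of radius $c\sqrt d$, which is too small to affect the functional inequality in dimension $d$.

## 2 Background and main results

**Assumption on the target distribution.** The potential $V\in C^2(\mathbb R^d)$ satisfies $\|\nabla^2V\|_{\rm op}\le\beta$. Upper bounds use only gradient queries. Lower bounds allow randomized adaptive algorithms that receive $(V(x),\nabla V(x))$ exactly. Computation between queries is free, and all class parameters are known.

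**Notations and definitions.** We write $\|g\|_p$ for the norm of $L^p(\pi)$, and set
$$\mathcal E(g)=\mathbb E_\pi\|\nabla g\|^2,\qquad \Phi_p(g)=\|g\|_2^2-\|g\|_p^2,\qquad \operatorname{Ent}_\pi(g^2)=\mathbb E_\pi\Big[g^2\log\frac{g^2}{\|g\|_2^2}\Big].$$
Total variation is $\operatorname{TV}$, and $D_2\le D_\infty$ are the Rényi divergences. The closed ball is $\mathbb B(a,r)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Dependence on $\theta$ or $\nu$ is shown by a subscript.

### 2.1 Functional inequalities

**Definition 1.** For $\theta\in[0,1]$, the law $\pi$ satisfies $(\theta,\alpha)$-LOI if
$$\Phi_p(g)\le\frac{(2-p)^\theta}{\alpha}\,\mathcal E(g)\qquad\text{for all }p\in[1,2)\text{ and all smooth }g.$$
We put $\kappa=\beta/\alpha$. The class $\mathcal C_\theta(d,\kappa,G)$ consists of pairs $(V,x_0)$ such that $\pi$ satisfies this inequality and $\|\nabla V(x_0)\|^2/\beta\le G$.

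By rescaling, the value of $\beta$ is immaterial. The inequality extends by approximation to all $g\in H^1(\pi)$, and it becomes stronger as $\theta$ increases. The case $\theta=0$ is $\alpha$-PI, so $\kappa\ge1$ by [1, Lem. 18]. The case $\theta=1$ is $\alpha$-LSI up to a factor of two in $\alpha$. In the notation of [5], the order is $r=2/(2-\theta)$, which corresponds to tails $e^{-\|x\|^r}$.

### 2.2 Query bounds

**Theorem 2 (Lower bound under LOI).** *There are universal $c,\kappa_0>0$ with the following property. Let $\theta\in(0,1]$, $d\ge11$, $\kappa\ge\kappa_0$ and $G\ge0$. Any algorithm with TV error at most $1/2$ on all of $\mathcal C_\theta(d,\kappa,G)$ makes, on some member of this class, at least*
$$(c\kappa)^{1/\theta}(d+G)^{1/\theta-1}$$
*queries in expectation. If it may make up to $e^{cd}$ queries per round, the same bound holds for its expected number of rounds. For $G=0$, the point $x_0$ can be taken to be a local minimum with positive definite Hessian.*

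**Theorem 3 (Upper bound under LOI).** *Fix $\theta\in(0,1)$ and $\nu>0$. For $0<\varepsilon<1/4$, there is an algorithm with TV error at most $\varepsilon$ on $\mathcal C_\theta(d,\kappa,G)$ that always makes at most*
$$C_\theta\,\kappa^{1/\theta}(d+G)^{1/\theta-1}+C_{\theta,\nu}\,\kappa^{1/\theta}d^{1/\theta-1}(d+\kappa+\varepsilon^{-1})^\nu$$
*gradient queries.*

**Theorem 4 (Lower bound under PI).** *There are universal $c,\kappa_0,B_0>0$ such that, for all $d\ge11$ and $B\ge B_0$, there are a Gaussian $\eta_0$ and a family of targets with the following properties. Each target has PI condition number at most $\kappa_0$ and satisfies $D_\infty(\eta_0\|\pi)\le B$. Any algorithm with TV error at most $1/2$ on the family makes at least $cB$ expected queries on some member.*

**Interpretation.** Up to subpolynomial factors, the complexity from a stationary point is as follows. The LSI upper bound and the PI entry are from [1].

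| $\theta$ | $1$ (LSI) | $2/3$ | $1/2$ | $1/3$ | $0$ (PI) |
|---|---|---|---|---|---|
| Queries | $\kappa$ | $\kappa^{3/2}d^{1/2}$ | $\kappa^2d$ | $\kappa^3d^2$ | $\infty$ |

Every positive number occurs as an optimal dimension exponent. Letting $\theta\downarrow0$ in Theorem 2 recovers the obstruction of [1, Thm. 11] for $d\ge11$. From a *global* minimizer, $\kappa d^{1-\theta}$ queries suffice up to subpolynomial factors (Section 5). Replacing it by a local minimizer therefore raises the exponents of both $\kappa$ and $d$.

## 3 Construction of the hard potential

The lower bounds use the following function.

**Proposition 5 (A hidden valley).** *There is a universal $T_0$ such that, for all $n\ge11$ and $T\ge T_0$, there are a random $f\in C^\infty(\mathbb R^n)$, a random point $x_*$ and a fixed point $\bar x$ as follows. Properties (i)–(iii) hold for every realization.*

*(i) We have $f\ge0$ and $\|\nabla^2f\|_{\rm op}\le C$, and $f$ grows superlinearly. On $\mathbb B(x_*,1)$, $f(x)=\frac12\|x-x_*\|^2$.*

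*(ii) If $\|x-x_*\|\ge1/2$, then $\|\nabla f(x)\|^2\ge c\,(1+f(x)/T)$.*

*(iii) We have $\|\bar x-x_*\|>2$, $f(\bar x)\le CT$, and $f(\bar x+v)=f(\bar x)-v_1$ for $\|v\|\le1$.*

*(iv) An algorithm using at most $cT$ rounds of at most $2^{n-11}$ queries to $f$ outputs a point of $\mathbb B(x_*,1)$ with probability at most $1/50$.*

We define $f$ here and verify these properties in Appendix B. Write $m=n-1$ and $x=(t,y)\in\mathbb R\times\mathbb R^m$. We call $t$ *time*, although the algorithm may query any value of $t$ whenever it likes.

### 3.1 Walls and scales

Let $\sigma$ be the smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $(1+e^{1/s-1/(1-s)})^{-1}$ at $s\in(0,1)$. Put $\psi(r)=\sigma(2r-1)$. Differentiation gives
$$\psi'\ge16\,\psi(1-\psi).\tag{1}$$
A *wall* with center $a$, width $w$ and height $h$ is the function $y\mapsto h\,\psi(\|y-a\|/w)$. It vanishes on its *floor* $\mathbb B(a,w/2)$ and equals $h$ outside its *ball* $\mathbb B(a,w)$.

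Let $W$ be a large universal constant, and take $T_0\ge W^{8/5}$. Define $L\ge1$ and $(w_j)_{j\in\mathbb Z}$ by
$$w_{j+1}=w_j^{6/5},\qquad w_L=T^{3/4},\qquad W\le w_0<W^{6/5}.$$
Set $T_j=w_j^{4/3}$ and $N_j=\lceil T_j/T_{j-1}\rceil$. In particular, $T_L=T$.

Consider an ordered tree whose root is an internal node of level $L$. An internal node of level $j$ has $N_j+1$ children of level $j-1$. The last child is a leaf, and the others are internal unless $j=1$. Number the nodes $0,1,2,\dots$ in depth-first preorder, and let $M$ be the last node of level zero.

Let the $\xi_v$ be independent and uniform in the unit ball of $\mathbb R^m$. The root has center $b_0=0$, and any other node $v$ of level $j$ has center
$$b_v=b_{{\rm parent}(v)}+\tfrac14w_{j+1}\xi_v.$$
These centers are the only randomness in the construction.

### 3.2 The schedule

At time $t$ there is a finite collection $\mathcal W(t)$ of walls. One of them, the *head*, can move. The others, called *deposits*, have fixed centers and widths. The heights sum to a prescribed function $H(t)$, so the head has height $H(t)$ minus the total height of the deposits.

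For $t\le0$, the head has center $0$ and width $w_L$, and there are no deposits. At time $0$ we start the following procedure at the root.

> **Visit of a node $v$ of level $j$.**
> 1. Move the center of the head to $b_v$.
> 2. Change its width to $w_j$. If $v$ is a leaf, return.
> 3. Create a deposit with center $b_v$, width $w_j$ and height $h-w_j$, where $h$ is the current height of the head.
> 4. Change the width of the head to $w_{j-1}$.
> 5. Visit the children of $v$ in order.
> 6. Lower the height of the deposit from step 3 to zero, and delete it.

Step 3 is instantaneous and does not change the sum of the walls. Each of steps 1, 2, 4 and 6 lasts for time $w_{j+1}$. If such a step starts at $t_0$, it interpolates between the old and new parameter values with weight $\sigma((t-t_0)/w_{j+1})$.

We stop the whole procedure at the time $S$ when the visit of $M$ ends. Afterwards only the height of the head changes. With $S_1=S+2w_0+1$, the total height is
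$$H(t)=w_L+2\int_{-\infty}^t\sigma(s+1)\,\sigma(S_1-s)\,ds.$$
Thus $H'=2$ on $[0,S+2w_0]$.

### 3.3 The function

Put $t_*=S+w_0$, $x_*=(t_*,b_M)$ and $\bar x=(-2,0)$. Define $u$ and $\Psi$ by $u(t_*)=w_0^2$, $\Psi(0)=0$ and
$$u'(t)=2\sigma\Big(\frac{t-S}{2w_0}\Big)-1+\frac tT\,\psi\Big(\frac{|t|}{2S_1}\Big),\qquad \Psi'(r)=\Big(1+\frac rT\Big)\psi\Big(\frac r{w_L}\Big).$$
Then $u$ is minimized at $t_*$, and $u'=-1$ on $[-S_1,S]$. Let
$$F(t,y)=u(t)+\Psi(\|y\|)+\sum_{(a,w,h)\in\mathcal W(t)}h\,\psi(\|y-a\|/w).\tag{2}$$
For $0\le t\le S$, we have $\partial_tF=-1$ on the floor of the head and $\partial_tF\ge1$ outside its ball. Descent therefore leads forward inside the valley and backward outside it.

Finally, we round the bottom of the valley:
$$f(x)=(1-\chi(x))\,\tfrac12\|x-x_*\|^2+\chi(x)F(x),\qquad \chi(x)=\sigma\Big(\frac{\|x-x_*\|-0.6w_0}{0.15w_0}\Big).\tag{3}$$

## 4 Lower bounds under LOI and PI

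Let $11\le n\le d$ and $\lambda\ge1$. For $(x,z)\in\mathbb R^n\times\mathbb R^{d-n}$, set
$$U(x)=\lambda^2f(x/\lambda),\qquad V(x,z)=U(x)+\tfrac12\|z\|^2+R(x,z),\qquad x_0=(\lambda\bar x,0).\tag{4}$$
In the *plain* version $R=0$, so $\|\nabla V(x_0)\|=\lambda$. In the *planted* version,
$$R(x_0+\lambda v)=\lambda^2\big(1-\psi(\|v\|)\big)\Big(1+v_1+\tfrac12\sum_{i\le n}v_i^2\Big),\qquad v\in\mathbb R^d.$$
This term is nonnegative, nonrandom and supported in $\mathbb B(x_0,\lambda)$. By Proposition 5(iii), the planted version has $\nabla V(x_0)=0$ and $\nabla^2V(x_0)=I_d$. In both versions, $U$ and $V$ are $\beta_0$-smooth for a universal $\beta_0\ge1$.

**Proposition 6 (Functional inequality for the hard targets).** *There are universal $C_0\ge2$ and $c_0\in(0,1]$ with the following property. Suppose $\lambda^2\ge C_0n$. In the planted version, suppose also that either $\lambda^2\le c_0d$ or $\lambda^2=11C_0$. Then $\pi(\|x/\lambda-x_*\|\le1)\ge9/10$, and for every $p\in[1,2)$,*
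$$\Phi_p(g)\le C\big[(2-p)+\min\{\lambda^{-2},(2-p)T\}\big]\,\mathcal E(g).\tag{5}$$

The proof is in Appendix C. The term $\lambda^{-2}$ is what lets $T$ grow with $d+G$ at a fixed LOI constant.

*Proof of Theorem 2.* Put $c_1=c_0/2$, and choose
$$\lambda^2=\max\{11C_0,\ c_1(d+G)\},\qquad n=\max\{11,\lfloor c_1d/C_0\rfloor\}.$$
Then $n\le d$ and $\lambda^2\ge C_0n$. Use the plain version if $\lambda^2\le G$, and the planted version otherwise. In the latter case, either $\lambda^2=11C_0$, or $G<\lambda^2\le(d+G)/2$. The second alternative gives $G<d$ and hence $\lambda^2\le c_0d$. So Proposition 6 applies, and $\|\nabla V(x_0)\|^2/\beta_0\le G$.

We have $2-p\le(2-p)^\theta$ and $\min\{a,b\}\le a^{1-\theta}b^\theta$. By (5), the target satisfies LOI of order $\theta$ with condition number at most $C_2(1+T^\theta\lambda^{-2(1-\theta)})$, where $C_2$ is universal. Take
$$T=(\kappa/2C_2)^{1/\theta}\lambda^{2(1/\theta-1)}.$$
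For $\kappa_0$ large, $T\ge T_0$ and $(V,x_0)\in\mathcal C_\theta(d,\kappa,G)$.

A query to $V$ is simulated by one query to $f$. A sampler with error at most $1/2$ outputs $(x,z)$ with $x/\lambda\in\mathbb B(x_*,1)$ with probability at least $2/5$. Suppose its expected number of rounds is always at most one tenth of the budget in Proposition 5(iv). Stopping it at that budget leaves success probability at least $3/10$, by Markov's inequality. This contradicts (iv) when each round has at most $2^{n-11}$ queries.

For a small universal $c$, we have $\lfloor e^{cd}\rfloor\le2^{n-11}$. The stated bound now follows from $\lambda^2\ge c_1(d+G)$. ∎

*Proof of Theorem 4.* Use the plain version with $n=11$ and $\lambda^2=11C_0$. By (5), the PI condition number is universal. Let
$$\eta_0=\mathcal N(\lambda\bar x,(2\beta_0)^{-1}I_{11})\otimes\mathcal N(0,I_{d-11}).$$
The mass bound in Proposition 6 gives $\int e^{-U}\le C$. With $s=\|x-\lambda\bar x\|$, smoothness gives
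$$\log(\eta_0/\pi)\le C-\beta_0s^2+U(\lambda\bar x)+\lambda s+\beta_0s^2/2\le CT.$$
Take $T=B/C$ and repeat the reduction above. ∎

## 5 Sampling under LOI and initialization

The upper bound rests on a pointwise estimate, which limits the height of any point with a small gradient.

**Lemma 7 (The gradient controls the density).** *Let $\beta=1$ and normalize $V=-\log\pi$. Suppose $\pi$ satisfies $(\theta,1/\kappa)$-LOI with $\theta>0$. For every $x$, with $G_x=\|\nabla V(x)\|^2$,*
$$0\le V(x)\le2\big(6\kappa(d+G_x)\big)^{1/\theta},\qquad D_\infty\big(\mathcal N(x,\tfrac12I_d)\,\|\,\pi\big)\le V(x)+G_x/2.$$

The next statement combines the implementation of [1] with the convergence theorem of [5]. Both it and Lemma 7 are proved in Appendix D.

**Proposition 8 (Sampling from a Rényi start).** *Suppose $\pi$ satisfies $(\theta,\alpha)$-LOI with $\theta\in(0,1)$. Given a draw from $\eta_0$ and a number $B\ge\max\{1,D_2(\eta_0\|\pi)\}$, one can sample to TV error $\varepsilon<1/4$ using at most $C_{\theta,\nu}\kappa B^{1-\theta}(d+\kappa+B+\varepsilon^{-1})^\nu$ gradient queries, for every fixed $\nu>0$.*

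*Proof of Theorem 3.* Normalize as in Lemma 7. Starting at $x_0$, iterate $x\leftarrow x-\nabla V(x)$ until $G_x\le d$. Before that time, Lemma 7 gives $G_x\ge V(x)^\theta/(24\kappa)$, so each step lowers $V$ by at least $V(x)^\theta/(48\kappa)$. By concavity, it lowers $V^{1-\theta}$ by at least $(1-\theta)/(48\kappa)$. Since $V\ge0$, the number of steps is at most
$$\frac{48\kappa}{1-\theta}V(x_0)^{1-\theta}\le C_\theta\kappa^{1/\theta}(d+G)^{1/\theta-1}.$$
At the final point $x$, the law $\mathcal N(x,\frac12I_d)$ has $D_2$ divergence at most $B=3(12\kappa d)^{1/\theta}$. Apply Proposition 8 with $\theta\nu/2$ in place of $\nu$. ∎

**A global minimizer is cheaper.** At a global minimizer, [1, Prop. 19] supplies a Gaussian with $D_2\le\frac d2\log(2e\kappa)$. Proposition 8 then gives $C_{\theta,\nu}\kappa d^{1-\theta}(d+\kappa+\varepsilon^{-1})^\nu$ queries.

## 6 Conclusions and Discussions

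LSI is the only member of the Latała–Oleszkiewicz family for which a stationary point permits subpolynomial dependence on $d$ or nearly linear dependence on $\kappa$. Below LSI, the algorithm of [1] still attains the optimal exponents when it is preceded by gradient descent and run for longer. Our upper bound relies on the preprints [1, 2]. The lower bounds do not.

We have not optimized the dimension threshold $11$ or the constant $\kappa_0$, which is very large. We do not know whether the subpolynomial factor in Theorem 3 is necessary when $\theta<1$. Theorem 4 concerns bounded $\kappa$ and does not address the product $\kappa B$.

## References

1. W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
2. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
3. R. Latała, K. Oleszkiewicz. Between Sobolev and Poincaré. *Geometric Aspects of Functional Analysis*, LNM 1745, 2000.
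4. S. Chewi, M. A. Erdogdu, M. B. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. arXiv:2112.12662.
5. Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.
6. H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
7. Z. Zou, M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448.
8. A. Mousavi-Hosseini, T. Farghly, Y. He, K. Balasubramanian, M. A. Erdogdu. Towards a complete analysis of Langevin Monte Carlo: beyond Poincaré inequality. COLT, 2023.
9. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
10. S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.
11. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
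12. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551.
13. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
14. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
15. S. Chewi, P. Gerber, H. Lee, C. Lu. Fisher information lower bounds for sampling. ALT, 2023.
16. S. Chewi, A. Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak–Łojasiewicz constant. Preprint, 2024.
17. B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A*, 1983.
18. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
19. É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 2016.
20. W. Beckner. A generalized Poincaré inequality for Gaussian measures. *Proc. AMS*, 1989.

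## A Related Work

Convergence under LOI was established for Langevin algorithms in [4] and for the proximal sampler in [5]. The factor $B^{1-\theta}$ in Proposition 8 comes from these works. Lower bounds on the effect of initialization appear in [8], for Langevin dynamics rather than general algorithms. The oracle lower bounds of [6, 7] hold even with a known global minimizer and a warm start, so they measure a different difficulty from ours.

Hidden descent paths are a classical tool for optimization lower bounds [9, 10]. High-dimensional chains give tight bounds for stationary points [11] and for Polyak–Łojasiewicz functions [12]. The recent papers [13, 14] prove optimality of gradient descent for finding stationary points in fixed dimension, and [14] also uses a tree of hidden regions. They are the closest precedents for Proposition 5, and we claim no improvement on their optimization bounds. We give a full construction because the sampling argument needs the global estimate (ii) and the quadratic bottom in (i).

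Low-temperature reductions from optimization to sampling appear in [15]. The relation between gradient domination and low-temperature LSI constants is studied in [16]. Appendix C uses the classical ground-state transform, the IMS localization formula [17] and the Holley–Stroock perturbation argument [18].

## B Proof of Proposition 5

### B.1 Estimates along the schedule

Choose $W$ so large that
$$w_{j+1}\ge16w_j\quad(j\ge-1),\qquad 8^{10}\sum_{j\ge-1}w_j^{-2/25}\le\frac1{100}.\tag{6}$$
Below, $(a,w,h)$ are the parameters of the head, and $h_v$ is the height of the deposit created by $v$.

**Lemma 9.** *(a) The subtree of a node of level $j$ has at most $CT_j$ nodes, and $M\asymp S\asymp T$.*

*(b) From the start of step 5 of an internal node $v$ until its deposit is deleted, the floor of that deposit contains the ball of the head and the balls of all deposits of strict descendants of $v$.*

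*(c) At all times,*
$$w\le h\le Cw^2,\quad |h'|\le Ch/w,\quad |h''|+\|a'\|+|w'|\le C,\quad \|a''\|+|w''|\le C/w.$$
*A deposit of level $j$ satisfies $0\le h_v\le Cw_j^2$, $|h_v'|\le Cw_j$ and $|h_v''|\le C$.*

*Proof.* (a) Since $\sum_{j\ge1}T_{j-1}/T_j\le C$ and $w_0\asymp1$, we have $N_1\cdots N_j\asymp T_j$. Let $s_j$ be the subtree size and $E_j$ the duration of a complete visit of an internal node of level $j$. Then
$$s_j=N_js_{j-1}+2,\qquad E_j=N_jE_{j-1}+4w_{j+1}+2w_j,$$
with $s_0=1$ and $E_0=2w_1$. Divide by $N_1\cdots N_j$ and sum over levels. Since $w_{j+1}/T_j=w_j^{-2/15}$ is summable, $s_j\asymp E_j\asymp T_j$. At least $N_1\cdots N_L$ nodes of level zero are visited by time $S$, which proves (a).

(b) Let $v$ have level $j$, and argue by induction on $j$. When a child $v'$ begins its visit, the head is centered at $b_v$, at the center of the previous child, or at the center of that child's last child. During step 1 of $v'$, the center therefore stays within $(w_j+w_{j-1})/4$ of $b_v$, and the width is at most $w_{j-1}$. During the rest of that visit, the relevant balls lie in $\mathbb B(b_{v'},w_{j-1})$ by induction. During step 6 of $v$, the head stays at the last child's center with width $w_{j-1}$. By (6), all these balls lie in $\mathbb B(b_v,w_j/2)$.

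(c) Consider steps 1, 2, 4 and 6 of a node $v$ of level $j$. Here $w_{j-1}\le w\le w_j$. The center and width change by at most $w_{j+1}$ over time $w_{j+1}$, which bounds their derivatives.

Step 3 leaves the head with height equal to its width, and a complete visit raises $h$ by twice its duration. Hence $h\ge w_j\ge w$, and deposits have nonnegative height. Counting from the parent's step 3, or using $H\le CT$ at the root, we also get
$$h+h_v\le CT_{j+1}=Cw_{j-1}^{48/25}\le Cw^2,$$
where $h_v=0$ if $v$ has no deposit.

Outside step 6, $h'=2$. In step 6, we have $w=w_{j-1}$ and $h\ge2N_jE_{j-1}\ge cT_j$, so $h/w\ge cw_j^{1/2}$. In that step $h'=2+|h_v'|$, with
$$|h_v'|\le CT_{j+1}/w_{j+1}=Cw_j^{2/5},\qquad |h_v''|\le CT_{j+1}/w_{j+1}^2\le C.$$
This proves (c) on $[0,S]$. For $t\le0$ we have $w_L\le h\le w_L+2$, and for $t\ge S$ we have $w_0\le h\le C$. In both ranges $h'=H'$ and nothing else changes. ∎

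### B.2 Smoothness and the gradient bound

All derivatives of $\sigma$ vanish at $0$ and $1$, and step 3 splits a wall into two with the same center and width. Hence $F$ is $C^\infty$.

The gradient and Hessian of $y\mapsto\psi(\|y\|)$ are supported in the unit ball and bounded independently of $m$. By the chain rule and Lemma 9(c), the Hessian of the head term in (2) has norm at most
$$C\big(|h''|+|h'|/w+h/w^2\big)\le C.$$
The same holds for each deposit. By Lemma 9(b), at most one deposit has nonzero $y$-derivatives at a given point, and at most one has a changing height. The terms $u$ and $\Psi$ also have bounded Hessians. Thus $\|\nabla^2F\|_{\rm op}\le C$.

On $\mathbb B(x_*,0.75w_0)$, both $F$ and $\nabla F$ are bounded by $C$, so (3) preserves the Hessian bound. The rest of (i), and (iii), follow from the definitions.

We next show that $\|\nabla F\|\ge c$ when $\|x-x_*\|\ge0.6w_0$. Put
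$$\psi_\circ=\psi(\|y-a\|/w),\qquad A=(h/w)\,\psi'(\|y-a\|/w).$$
On the ball of the head, $\Psi$ and each deposit either vanish or are radially nondecreasing about $a$. This follows from Lemma 9(b), together with concentricity in step 4 and before step 5 of the root. Using (1), we obtain
$$\|\nabla_yF\|\ge A,\qquad\text{and}\qquad A\ge4(h/w)\psi_\circ\ \text{ whenever }\psi_\circ\le3/4.\tag{7}$$

*Case $0\le t\le S$.* In step 6 of a node $v$, let $\varphi=-h_v'\ge0$, and let $\psi_v$ be the profile of its deposit. Then $0\le\psi_v\le\psi_\circ$ by Lemma 9(b). In the other steps put $\varphi=0$. We have
$$\partial_tF=Q+h\,\partial_t\psi_\circ,\qquad Q=-1+2\psi_\circ+\varphi(\psi_\circ-\psi_v),\qquad |h\,\partial_t\psi_\circ|\le CA.$$
If $\psi_\circ\ge3/4$, then $Q\ge1/2$. Otherwise $Q\le-1+h'\psi_\circ\le-1+CA$, by Lemma 9(c) and (7). In both cases, $|\partial_tF|+C\|\nabla_yF\|\ge1/2$.

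*Case $t\le0$.* If $\psi_\circ\le1/4$, then $\partial_tF\le-1/2$. Otherwise $\|\nabla_yF\|\ge\Psi'(\|y\|)\ge1/4$.

*Case $t\ge S+2w_0$.* Here $\partial_tF=u'+H'\psi_\circ\ge1$.

*Case $S\le t\le S+2w_0$.* Here $\partial_tF=u'+2\psi_\circ$, which is at least $1/2$ if $\psi_\circ\ge3/4$. Otherwise (7) gives $|\partial_tF|+\|\nabla_yF\|\ge|u'|+2\psi_\circ$. This is at least $c$, because $\|x-x_*\|\ge0.6w_0$ implies
$$|t-t_*|\ge0.2w_0\quad\text{or}\quad\|y-b_M\|\ge0.55w_0.\tag{8}$$

Now consider the shell $0.6w_0\le\|x-x_*\|\le0.75w_0$, where (3) interpolates. There $F=u+h\psi_\circ$ and $\psi_\circ\le1/2$, so $A\ge8\psi_\circ$. Also $\|y-b_M\|\ge w_0/2$ whenever $\psi_\circ>0$. By (8),
$$\langle\nabla F,x-x_*\rangle=(t-t_*)(u'+2\psi_\circ)+A\|y-b_M\|\ge(t-t_*)u'+2w_0\psi_\circ\ge c.$$
On this shell, $F\ge w_0^2\ge\frac12\|x-x_*\|^2$ and $\chi$ is radially nondecreasing. So the radial derivative of $f$ is at least $c$ there. Inside the shell $f$ is quadratic. We conclude that $\|\nabla f\|\ge c$ whenever $\|x-x_*\|\ge1/2$.

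Finally, $f\le C(T+\|x\|^2/T)$. For $|t|\ge2S_1$ we have $|\partial_tf|\ge|t|/T$, and for $\|y\|\ge w_L$ we have $\|\nabla_yf\|\ge\|y\|/T$. Hence $1+f/T\le C(1+\|\nabla f\|^2)$ everywhere. This proves (ii).

### B.3 The valley cannot be skipped

Assign to each node $v\le M$ the half-open time interval of its visit. Extend the root's interval to $-\infty$, and extend those of $M$ and its ancestors to $+\infty$.

The *owner* of a deposit is the node that created it. The owner of the head at time $t$ is the deepest node whose interval contains $t$. A wall with owner $v$ depends only on $\xi_1,\dots,\xi_v$. For $x=(t,y)$, let $\iota(x)$ be the largest owner of a wall in $\mathcal W(t)$ whose ball contains $y$, or $0$ if there is none.

For $1\le k\le M$, define an oracle $\mathcal O_k$ from (2) by replacing every wall with owner at least $k$ by its height. At step boundaries, use right derivatives in $t$. Heights are nonrandom, so $\mathcal O_k$ depends only on $\xi_{<k}$. It returns $(f(x),\nabla f(x))$ whenever $\iota(x)<k$. Here we use that $\iota=M$ on the ball modified in (3).

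Put $\delta_j=(8w_j/w_{j+1})^m$, which decreases in $j$.

**Lemma 10.** *Fix $k\ge1$ and a point $x=(t,y)$, which may depend on $\xi_{<k}$. Let $o$ be the deepest strict ancestor of $k$ whose interval contains $t$, and let $j$ be its level. Then*
$$\mathbb P(\iota(x)>k\mid\xi_{<k})\le\delta_{j-2}.$$

*Proof.* For a wall with owner greater than $k$ to be present, $t$ must lie in the interval of a child $v$ of $o$. By the choice of $o$, the node $v$ is not a strict ancestor of $k$. If $v<k$, its entire subtree therefore precedes $k$. So we may assume $v\ge k$.

After step 1 of $v$, every relevant ball lies in $\mathbb B(b_v,w_{j-1})$. Given all variables except $\xi_v$, this ball contains $y$ with probability at most $(4w_{j-1}/w_j)^m\le\delta_{j-1}$.

During step 1 of $v$, only the head is relevant, and only if $v>k$. Then $v-1\ge k>o$, so $v$ is not a first child. Hence $v-1$ is a leaf of some level $i\in\{j-1,j-2\}$. The head has width $w_i$ and center $(1-s)b_{v-1}+sb_v$, with $s$ determined by $t$.

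If $s\ge1/2$, condition on everything except $\xi_v$. Comparing volumes bounds the probability by $\delta_{j-1}$. If $s<1/2$, condition on everything except $\xi_{v-1}$ to obtain $\delta_i$. ∎

*Proof of (iv).* Fix the algorithm's random seed, and count its output as one additional query round. Suppose it has $r$ rounds of at most $K=2^{m-10}$ queries each. Extend its rules arbitrarily to transcripts that no admissible function produces.

Let $I_s$ be the largest value of $\iota$ among the queries of the first $s$ rounds, with $I_0=0$. Success implies $I_r=M$. Call $k$ *skipped* if $I_{s-1}<k<I_s$ for some $s$. At most $r$ indices in $\{1,\dots,I_r\}$ are not skipped.

Call a node of level $j$ *heavy* if more than $KT_j$ queries have their time coordinate in its interval. The heavy nodes with no heavy strict ancestor have disjoint intervals. There are at most $Kr$ queries, so by Lemma 9(a) their subtrees contain at most $Cr$ nodes in total. Therefore
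$$I_r\le Cr+X,\tag{9}$$
where $X$ counts the skipped indices with no heavy strict ancestor.

Fix $k$, and run the algorithm against $\mathcal O_k$. The queries of this simulated run depend only on $\xi_{<k}$. Suppose $k$ is counted by $X$ and is skipped in round $s$. The real and simulated queries then agree through round $s$, and one of them has $\iota>k$. Let $o$ be the ancestor that Lemma 10 assigns to this query, and let $j$ be its level. Since $o$ is not heavy, the query is among the first $KT_j$ simulated queries in the interval of $o$.

Take a union bound over $o$ and these queries. Since $T_j=w_{j-2}^{48/25}$, we get from (6) that
$$\mathbb P(k\text{ is counted by }X)\le\sum_{j\ge1}KT_j\delta_{j-2}=\sum_{j\ge1}8^{10}w_{j-2}^{-2/25}\big(16w_{j-2}^{-1/5}\big)^{m-10}\le\frac1{100}.$$
Thus $\mathbb EX\le M/100$. If $r\le cT+1$ with $c$ small and $T_0$ large, the term $Cr$ in (9) is at most $M/2$. Success then requires $X\ge M/2$, which has probability at most $1/50$. Averaging over the seed completes the proof. ∎

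## C Proof of Proposition 6

We use the Gaussian inequalities $\operatorname{Var}(g)\le\mathbb E\|\nabla g\|^2$ and $\operatorname{Ent}(g^2)\le2\mathbb E\|\nabla g\|^2$ [18]. We also use three facts valid on any probability space, for $1\le p<2$:
$$\Phi_p(g)\le\min\{\|g\|_2^2,\ (2-p)\operatorname{Ent}(g^2)\},\tag{10}$$
$$\Phi_p(g)\le\Phi_p(g_1)+\Phi_p(g_2)\quad\text{if }g^2=g_1^2+g_2^2,\tag{11}$$
$$\Phi_p(g)\le\Phi_p(g-\mathbb Eg)+(2-p)\operatorname{Var}(g).\tag{12}$$
For (10), Jensen's inequality under the weight $g^2$ gives $\|g\|_p^2\ge\exp(-\frac{2-p}p\operatorname{Ent}(g^2))$ when $\|g\|_2=1$. Inequality (11) is the reverse Minkowski inequality in $L^{p/2}$. Inequality (12) follows from $\|g\|_p^2\ge(\mathbb Eg)^2+(p-1)\|g-\mathbb Eg\|_p^2$ [19].

Write $\rho=\|x/\lambda-x_*\|$. Let $\gamma$ be the standard Gaussian law of $z$, and put $\mu=dx\otimes\gamma$. Then $\pi=Z^{-1}e^{-U-R}\mu$ for a normalizing constant $Z$. Steps 1–3 treat the plain version and the planted version with $\lambda^2\le c_0d$. We increase $C_0$ finitely many times.

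**Step 1: away from the bottom.** Let $g$ be smooth and compactly supported in $\{\rho\ge1/2\}$. Put $\phi=Z^{-1/2}e^{-(U+R)/2}g$. Integration by parts gives
$$\mathcal E(g)=\int\big(\|\nabla\phi\|^2+Y\phi^2\big)\,d\mu,\qquad Y=\tfrac14\|\nabla(U+R)\|^2-\tfrac12\Delta(U+R)+\tfrac12\langle z,\nabla_zR\rangle.$$
On $\{\rho\ge1/2\}$, Proposition 5 gives $\|\nabla U\|^2\ge c(\lambda^2+U/T)$ and $|\Delta U|\le Cn$. For $C_0$ large, it follows that $Y\ge\frac18\|\nabla U\|^2$ off the support of $R$.

In the planted version, on the support of $R$ we have $\|z\|\le\lambda$, $\|\nabla U\|=\lambda$, $\|\nabla R\|\le C\lambda$ and $|\Delta R|\le Cd$. Since $\lambda^2\le d$,
$$Y\ge\tfrac18\|\nabla U\|^2-C_1d\,\mathbf 1_{\{\|z\|\le\lambda\}}\quad\text{on }\{\rho\ge1/2\},$$
where $C_1$ does not depend on $c_0$ or $C_0$. The variable $z$ has dimension $k=d-n\ge d/2$. For $c_0$ small, the chi-square Chernoff bound gives
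$$\gamma(\|z\|\le\lambda)\le(e\lambda^2/k)^{k/2}\le e^{-4C_1d}.$$
For each $x$, apply the entropy variational inequality to the function $4C_1d\,\mathbf 1_{\{\|z\|\le\lambda\}}$, and then the Gaussian LSI in $z$. Integrating over $x$ gives
$$4C_1d\int_{\|z\|\le\lambda}\phi^2\,d\mu\le2\int\|\nabla\phi\|^2d\mu+(\log2)\int\phi^2d\mu.$$
For $C_0$ large, we conclude in both versions that
$$\mathcal E(g)\ge\tfrac12\int\|\nabla\phi\|^2d\mu+c\int(\lambda^2+U/T)\,\phi^2d\mu.\tag{13}$$
In particular,
$$\|g\|_2^2\le C\lambda^{-2}\mathcal E(g)\le\mathcal E(g).\tag{14}$$
By cutting off at infinity, (14) and the entropy bounds below extend to bounded smooth functions with bounded gradient and the same support restriction.

Choose smooth functions $\chi_1,\chi_2$ of $\rho$ with $\chi_1^2+\chi_2^2=1$ and $\|\nabla\chi_i\|\le C/\lambda$, such that $\chi_1=1$ on $\{\rho\le1/2\}$ and $\chi_1=0$ on $\{\rho\ge1\}$. Applying (14) to $\chi_2$ gives $\pi(\rho>1)\le C\lambda^{-4}\le1/10$. This is the mass bound.

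**Step 2: entropy on each region.** On $\{\rho\le1\}$, we have $\pi=\omega\Gamma$, where $\Gamma=\mathcal N((\lambda x_*,0),I_d)$ and $\omega$ is a constant. Both laws give this set mass at least $9/10$. Hence $\omega\in[1/2,2]$ and $\log Z\le Cn$. For $g$ supported in $\{\rho\le1\}$, the Gaussian inequalities give
$$\operatorname{Ent}_\pi(g^2)\le2\mathcal E(g)+\|g\|_2^2,\qquad\text{and}\qquad \|g\|_2^2\le\mathcal E(g)\ \text{ if }\mathbb E_\pi g=0.\tag{15}$$

Now let $g$ be as in Step 1, with $\|g\|_2=1$. Apply the Gaussian LSI on $\mathbb R^d$ to $\phi$ divided by the square root of the standard Gaussian density in $x$. After integration by parts, the terms containing $\|x\|^2$ cancel and the remaining constants are favorable. This gives $\int\phi^2\log\phi^2\,d\mu\le2\int\|\nabla\phi\|^2d\mu$. Since $R+\log Z\le C\lambda^2$, (13) yields
$$\operatorname{Ent}_\pi(g^2)=\int\phi^2\big(\log\phi^2+U+R+\log Z\big)\,d\mu\le CT\,\mathcal E(g).\tag{16}$$

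**Step 3: combining the regions.** Let $g$ be smooth and bounded with bounded gradient, and put $g_i=\chi_ig$. Then
$$\mathcal E(g_1)+\mathcal E(g_2)=\mathcal E(g)+\mathbb E_\pi\big[(\|\nabla\chi_1\|^2+\|\nabla\chi_2\|^2)g^2\big]\le\mathcal E(g)+\tfrac12\|g\|_2^2.\tag{17}$$
First subtract a constant from $g$ so that $\mathbb E_\pi g_1=0$. By (14), (15) and (17), $\|g\|_2^2\le2\mathcal E(g)$. Thus $\operatorname{Var}_\pi(g)\le2\mathcal E(g)$ for every $g$.

By (12), it now suffices to prove (5) when $\mathbb E_\pi g=0$. In that case, (17) gives $\mathcal E(g_1)+\mathcal E(g_2)\le2\mathcal E(g)$. Combining (10) with (14)–(16), we get
$$\Phi_p(g_1)\le C(2-p)\,\mathcal E(g),\qquad \Phi_p(g_2)\le C\min\{\lambda^{-2},(2-p)T\}\,\mathcal E(g).$$
Inequality (11) proves (5).

**Step 4: the planted version with $\lambda^2=11C_0$.** Here $0\le R\le C$, and $R$ vanishes on $\{\rho\le1\}$. Adding $R$ to the plain version can therefore only increase the mass of that set. For the convex function $\vartheta(s)=s^{2/p}$,
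$$\Phi_p(g)=\inf_{s>0}\mathbb E_\pi\big[\vartheta(|g|^p)-\vartheta(s)-\vartheta'(s)(|g|^p-s)\big],$$
and the integrand is nonnegative. Adding $R$ thus changes each side of (5) by at most a universal factor. ∎

## D Proofs for the upper bound

*Proof of Lemma 7.* Smoothness gives
$$1\ge e^{-V(x)}\int e^{-\langle\nabla V(x),v\rangle-\|v\|^2/2}\,dv\ge e^{-V(x)},$$
so $V(x)\ge0$.

Let $q=\mathcal N(x,\frac12I_d)$. Its density satisfies $q(x+v)=q(x)e^{-\|v\|^2}$, with $e^{-d}\le q(x)\le1$. Since $|V(x+v)-V(x)|\le G_x/2+\|v\|^2$,
$$V(x)-d-G_x/2-2\|v\|^2\le\log\frac q\pi(x+v)\le V(x)+G_x/2.\tag{18}$$
The right inequality is the $D_\infty$ bound.

The function $g=\sqrt{q/\pi}$ has $\|g\|_2=1$ and
$$\mathcal E(g)=\tfrac14\mathbb E_q\|\nabla V(x+v)-2v\|^2\le\tfrac14(2G_x+9d)\le3(d+G_x).$$
Set $s=(6\kappa(d+G_x))^{-1/\theta}\le1/6$ and $p=2-s$. LOI gives $\|g\|_p^2\ge1/2$, and hence $\|g\|_p^p\ge1/2$. By (18) and $\mathbb E_qe^{s\|v\|^2}=(1-s)^{-d/2}\le e^{sd}$,
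$$\tfrac12\le\mathbb E_q\big[(q/\pi)^{-s/2}\big]\le\exp\Big(-\tfrac s2\big(V(x)-3d-G_x/2\big)\Big).$$
Therefore $V(x)\le(2\log2)/s+3(d+G_x)\le2/s$. ∎

*Proof of Proposition 8.* Rescale to $\beta=1$, and put $\zeta=\min\{1/8,\nu/9\}$. As in [1], append independent standard Gaussian coordinates to the target and to the initial sample, up to dimension
$$\bar d=\max\{d,\ d_*,\ \lceil\kappa(B+1)^2\rceil,\ \lceil2/\varepsilon\rceil\}.$$
Here $d_*$ depends only on $\theta$ and $\nu$. This leaves the initial divergence unchanged. The padded target $\Pi\propto e^{-\widetilde V}$ satisfies $(\theta,1/\kappa)$-LOI, because the standard Gaussian satisfies $(1,1)$-LOI [20] and LOI tensorizes [3].

Let $\eta_k$ be the position law after $k$ steps of the exact proximal sampler for $\Pi$, with step size $\tau=\bar d^{-\zeta}/2$. Let $Y_k\sim\eta_k*\mathcal N(0,\tau I)$. We use three earlier results.

- By [5, Thm. 5], $D_2(\eta_k\|\Pi)\le1$ after $\lceil136B^{1-\theta}/((1-\theta)\log(1+\tau/\kappa))\rceil$ steps. By [5, Thm. 4], each step multiplies the $\chi^2$ divergence by at most $(1+\tau/\kappa)^{-2}$.
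- By [1, Lem. 17], PI and $\operatorname{KL}(\eta_k\|\Pi)\le B$ imply $\mathbb E\|\nabla\widetilde V(Y_k)\|\le2\sqrt{\bar d}+\sqrt\kappa(B+1)$.
- By [1, Props. 5, 7 and 8], with localization exponent $\zeta$ and approximation order above $2+4/\zeta$, Algorithm 1 of [1] with $N$ steps makes at most $(N+1)\bar d^{\zeta}$ gradient queries for $\bar d$ large. Its TV error is at most
$$\operatorname{TV}(\eta_N,\Pi)+(\log\bar d)^{C_\nu}\,\bar d^{-4}\Big((N+1)\sqrt{\bar d}+\sum_{k<N}\mathbb E\|\nabla\widetilde V(Y_k)\|\Big).$$

The first result gives $\operatorname{TV}(\eta_N,\Pi)\le\varepsilon/2$ for an explicit
$$N\le C_\theta\,\kappa\,\bar d^{\zeta}\big(B^{1-\theta}+\log(1/\varepsilon)\big).$$
For $d_*$ large, $N\le\bar d^2$. The KL divergence does not increase along the exact chain, so each gradient moment is at most $3\sqrt{\bar d}$. The implementation error is thus at most $C(\log\bar d)^{C_\nu}\bar d^{-3/2}\le1/\bar d\le\varepsilon/2$. Discarding the added coordinates does not increase the error.

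The number of queries is at most $C_{\theta,\nu}\kappa B^{1-\theta}\bar d^{3\zeta}$. Since $\bar d\le C_{\theta,\nu}(d+\kappa+B+\varepsilon^{-1})^3$ and $9\zeta\le\nu$, the proposition follows. ∎
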